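\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\noi}{\noindent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Dispersion of the Nonanticipative Rate Distortion Function of Gaussian and Binary Symmetric Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonanticipative Rate Distortion Function (RDF) of a Gaussian source with square-error distortion is attained by a linear Gaussian reproduction. We strengthen this optimality in the mean to optimality in distribution. For every Gaussian source with $N$ real components in total, stationary or not, consider the information density plus a fixed positive multiple of the distortion. Under any nonanticipative reproduction this sum dominates an explicit normal random variable, up to $O(N^{1/3}\log^5N)$ and outside an event of probability $O(1/N)$. A linear reproduction attains the bound, and the constants are absolute.

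For the stationary partially observed Gauss-Markov source with stable dynamics and nonsingular spectrum, we deduce a strong converse and the exact second-order term (dispersion) of the information nonanticipative RDF under an excess distortion criterion. For the same source we find, to second order, the minimum excess distortion of zero-delay joint source-channel codes over the matched Gaussian channel, with feedback and an almost sure power constraint. When the source is scalar, this covers every memoryless scalar Gaussian channel. The dispersion of the information nonanticipative RDF is also computed for the binary symmetric Markov source with Hamming distortion.
\end{abstract}

\section{Introduction}

A source emits symbols $X_1,X_2,\ldots$, and a receiver has to produce the reproduction $Y_t$ before $X_{t+1}$ is generated. Causal source codes \cite{ng} and zero-delay Joint Source-Channel Coding (JSCC) systems operate in this way. Whatever their internal structure, they induce the Markov chains
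\begin{align}
X_{t+1}^n\leftrightarrow X^t\leftrightarrow Y^t,\qquad t=1,\ldots,n-1.\label{mc}
\end{align}
A reproduction distribution obeying (\ref{mc}) is called nonanticipative. Logarithms are natural, and $Q$ is the standard normal tail function.

\noi{\bf Nonanticipative RDF.} For an additive distortion $d_n$, Gorbunov and Pinsker \cite{gp} introduced
\begin{align*}
R^{na}_n(D)\triangleq\inf\big\{I(X^n;Y^n):\ \text{(\ref{mc}) holds},\ \E d_n(X^n,Y^n)\le nD\big\},\qquad R^{na}(D)\triangleq\lim_{n\to\infty}\tfrac1nR^{na}_n(D).
\end{align*}
Stavrou, Kourtellaris and Charalambous \cite{skc} studied this function for the Binary Symmetric Markov Source (BSMS) and for the multidimensional partially observed Gauss-Markov source. Their Gaussian result \cite[Theorem IV.9]{skc} gives an expression for $R^{na}(D)$ and a linear realization, which they turn into a zero-delay code for a matched Gaussian channel with feedback. For vector sources the distortion allocation in that theorem is not optimal in general, since the counterexample of \cite{stt} applies to it. The correct allocation solves a convex program \cite{tkpm,stt}.

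\noi{\bf Nonanticipative RDF with Excess Distortion.} Let $\imath(X^n;Y^n)$ be the information density, whose mean is $I(X^n;Y^n)$. Replacing both expectations above by a probability gives
\begin{align}
R^{na}_n(D,\epsilon)\triangleq\inf\Big\{x:\ \Pb\big\{\imath(X^n;Y^n)>x\ \text{ or }\ d_n(X^n,Y^n)>nD\big\}\le\epsilon\ \text{ for some $Y^n$ obeying (\ref{mc})}\Big\}.\label{Reps}
\end{align}
We show, for both examples of \cite{skc} and under the conditions stated in Section~\ref{sec:ex}, that
\begin{align}
R^{na}_n(D,\epsilon)=nR^{na}(D)+\sqrt{nV^{na}(D)}\,Q^{-1}(\epsilon)+O(\rho_n),\qquad \rho_n\triangleq n^{1/3}\log^5n,\label{expansion}
\end{align}
with an explicit dispersion $V^{na}(D)$.

\subsection{Motivation for a Second-Order Analysis}

In \cite[Section VII]{skc} the excess distortion probability of particular nonanticipative codes is bounded from above. No converse is given, and optimality in the mean does not supply one. A nonlinear code that reacts to its own past errors might do better at a prescribed probability $\epsilon$.

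For block codes this question is settled by the tilted information, which depends on the source alone \cite{kont,kv12}. Under (\ref{mc}) an additional martingale appears, and its variance depends on the code. This matters, because control of a variance through feedback does improve the second-order term for some channels \cite{wsa}. The main step of this paper shows that, for a Gaussian source with $N$ components, changing that variance by $x\le N$ costs at least $x^2/N$ nats, up to logarithmic factors. Hence a nearly optimal code has essentially no control over it.

\subsection{Summary of Main Results and Related Literature}

\noi{\bf Arbitrary Gaussian Sources.} Theorem~\ref{main} shows that a linear Gaussian reproduction minimizes the random Lagrangian $\imath+d_n/(2\theta)$ in distribution, up to $O(\rho_N)$ and an event of probability $O(1/N)$. It gives the mean and the variance, and it needs no state space model, stationarity or stability.

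The earlier solutions known to us all concern the mean. They include scalar stationary sources \cite{do}, vector Gauss-Markov sources \cite{tkpm,stt}, indirectly observed sources \cite{ss}, and the parallel theory of rational inattention \cite{mmw,ay,jurado}. The recent coding theorem of \cite{ack} is also stated for average rate and cost.

\noi{\bf Dispersion of the Two Examples.} Theorem~\ref{bsms} proves (\ref{expansion}) for the BSMS. Theorem~\ref{gauss} proves it for the stationary partially observed Gauss-Markov source with stable dynamics and nonsingular spectrum. For the scalar fully observed source with coefficient $\alpha$,
\begin{align*}
V^{na}(D)=\tfrac12\big(1-\alpha^4e^{-4R^{na}(D)}\big).
\end{align*}
Without the constraint (\ref{mc}), the dispersion is known for memoryless sources \cite{ik,kv12}, for the scalar Gauss-Markov source \cite{tk}, and for more general Gaussian sources with memory \cite{tasci}. We know of no earlier second-order result for the nonanticipative RDF of a source with memory. Our remainder is larger than the $O(\log n)$ of \cite{kv12,tasci}, and we do not claim that it is sharp.

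\noi{\bf Zero-Delay JSCC.} Theorem~\ref{jscc} gives $V^{na}(D)$ an operational meaning for the same Gaussian source. It determines the minimum excess distortion to second order, among all zero-delay codes, over the matched Gaussian channel with feedback and an almost sure power constraint. The source and channel dispersions add. This was known for memoryless sources and block codes \cite{kv13}.

\noi{\bf Bounds for Causal Codes.} Corollary~\ref{opta} adds a term of order $\sqrt n$ to the converse of \cite[Section VI]{skc}, for fixed-rate causal codes under the excess distortion criterion.

\noi{\bf Origin of the Methods.} The change of measure follows \cite{kont,kv12}. Enforcing nonanticipation through a martingale penalty is a standard device in stochastic control \cite{bss}. Our penalty fills in the upper triangle of a matrix, as in Arveson's distance problem \cite{arv}. Fong and Tan \cite{ft} controlled the power allocation of a feedback code in order to apply a central limit argument, and our channel converse has the same purpose. The linear code that we start from is the Kalman filter realization of \cite{tsm,skc,tkpm}.

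\section{Information Density of Nonanticipative Schemes}

In this section, we set up a notation that covers reproduction distributions, source codes and source-channel codes together. We write $X=X^n$ and $Y=Y^n$.

\begin{definition}[Nonanticipative scheme]
A scheme consists of a random element $O$ jointly distributed with $X$, a measurable function $Y=y(O)$ that obeys (\ref{mc}), and a probability measure $\mu$ on the range of $O$. Its information density is
\begin{align*}
\imath_\mu\triangleq\log\frac{dP_{X,O}}{d(P_X\times\mu)}(X,O),
\end{align*}
with the value $+\infty$ on the singular part of $P_{X,O}$.
\end{definition}

A reproduction distribution is the scheme with $O=Y$ and $\mu=P_Y$, for which $\imath_\mu=\imath(X;Y)$. Every scheme satisfies
\begin{align}
\E\big[e^{-\imath_\mu}h(X,O)\big]\le\int h\,d(P_X\times\mu)\qquad\text{for all measurable }h\ge0.\label{com}
\end{align}
If $\imath_\mu$ is a.s. finite, then so is $\imath(X;Y)$, and the latter has a version with $\int e^{\imath(x;y)}P_X(dx)\le1$ for every $y$. Taking $h=e^{\imath}$ in (\ref{com}) and using Markov's inequality gives
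\begin{align}
\Pb\{\imath(X;Y)>\imath_\mu+\log n\}\le1/n.\label{dp}
\end{align}

\section{Optimal Reproduction of Gaussian Sources and its Normal Approximation}

In this section, we state the main theorem. Let $X_1,\ldots,X_n\in\mathbb{R}^p$ be jointly Gaussian with zero mean. Put $N=np$, assume $N\ge3$, and let $d_n=\|X-Y\|^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Write $X=MW$, where $W=(W_1,\ldots,W_n)$ is the standard normal vector of normalized innovations. The dimension of $W_t$ is the rank of $\Cov(X_t|X^{t-1})$. Thus $M$ is block lower triangular, and $X^t$ and $W^t$ determine each other. Let $\mathcal U$ be the space of strictly block upper triangular matrices of the same shape as $M$.

Let $j(s)=s$ for $s\le1$ and $j(s)=1+\log s$ for $s\ge1$. For $\theta>0$ define
\begin{align}
L_n(\theta)\triangleq\max_{G\in\mathcal U}\Big\{\tfrac12\tr j(F^\top F)-\tfrac12\|G\|_F^2\Big\},\qquad F=\theta^{-1/2}M+G.\label{L}
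\end{align}
The maximum exists because the first term grows only logarithmically. Fix any maximizer $G$. With functions of symmetric matrices acting on the eigenvalues, put
\begin{gather}
\Omega=\max(I,F^\top F)^{-1},\qquad\Omega'=\max(I,FF^\top)^{-1},\qquad K=F\Omega,\qquad K_0=K-G,\nonumber\\
V_n(\theta)\triangleq\tfrac12\big\|I-\Omega+K_0^\top K_0\big\|_F^2+\tr\big(G^\top(I-\Omega')G\big).\label{V}
\end{gather}
The random Lagrangian of a scheme is $\ell\triangleq\imath_\mu+\|X-Y\|^2/(2\theta)$.

\begin{theorem}[Optimality in the mean and in distribution]\label{main}
There is an absolute constant $c$ such that the following hold for every such source and every $\theta>0$.
\begin{itemize}
\item[{\bf(1)}] The minimum of $\E\ell$ over all schemes is $L_n(\theta)$. It is attained by the nonanticipative reproduction
\begin{align}
Y^*=\sqrt\theta\,\big((F-K)W-\Xi\big),\qquad\Xi\sim N(0,I-\Omega')\ \text{independent of }W.\label{Ystar}
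\end{align}
For this reproduction, $I(X;Y^*)=-\frac12\log\det\Omega$ and $\Var\ell=V_n(\theta)\le N/2$. If $F$ is square and $F^\top F\succeq I$, then $V_n(\theta)=\frac12(N-\|G^\top G\|_F^2)$.
\item[{\bf(2)}] For every scheme there are, on an enlarged probability space, a standard normal $\zeta$ and random variables $\Delta\in(-\infty,\infty]$ and $\mathcal R\in\mathbb R$ such that
\begin{align}
\ell=L_n(\theta)+\sqrt{V_n(\theta)}\,\zeta+\Delta+\mathcal R,\qquad\E e^{-\Delta}\le1,\qquad\Pb\big\{|\mathcal R|>\tfrac12\Delta^++c\rho_N\big\}\le\frac cN.\label{coupling}
\end{align}
If $\E\ell<\infty$, then $\E\Delta=\E\ell-L_n(\theta)$. For (\ref{Ystar}), $\Delta=0$.
\item[{\bf(3)}] For every scheme, with probability at least $1-c/N$,
\begin{align}
\ell\ge L_n(\theta)+\sqrt{V_n(\theta)}\,\zeta-c\rho_N.\label{dom}
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
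\end{proof}

Since $R_n^{na}$ is convex and nonincreasing, part (1) gives $R^{na}_n(D)=\sup_{\theta>0}\{L_n(\theta)-nD/(2\theta)\}$ for $D>0$. For Markov models this value is known in the form of a semidefinite program \cite{tkpm}. We need the form (\ref{L}) because it yields $\|G\|=O(\log N)$ however large $M$ is. This is why the constant in parts (2) and (3) does not depend on the source.

By part (3), if $\epsilon+c/N<1$, any scheme with $\Pb\{\imath_\mu>x\text{ or }d_n>nD\}\le\epsilon$ has
\begin{align}
x\ge L_n(\theta)-\frac{nD}{2\theta}+\sqrt{V_n(\theta)}\,Q^{-1}\Big(\epsilon+\frac cN\Big)-c\rho_N\qquad\text{for all }\theta>0.\label{conv}
\end{align}

\section{Dispersion of the Nonanticipative RDF: Examples}\label{sec:ex}

In this section, we prove (\ref{expansion}) for the two sources of \cite{skc}. From here on $\epsilon\in(0,1)$ is fixed, and constants in $O(\cdot)$ may depend on the source, on $D$ and on $\epsilon$.

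\subsection{Example 1: Binary Symmetric Markov Source}

Let $X_1$ be uniform on $\{0,1\}$, and let the variables $U_t=X_t\oplus X_{t-1}$ be Bernoulli$(\pi)$, independent of each other and of $X_1$. The distortion is Hamming. Write $h_b$ for the binary entropy and $\pi_D=\pi+(1-2\pi)D$. Then $R^{na}(D)=h_b(\pi_D)-h_b(D)$ for $D\le\frac12$ \cite[Theorem IV.8]{skc}. This example is the simpler one, because the code turns out to have no influence on the variance.

\begin{theorem}[Dispersion of the BSMS]\label{bsms}
For $0<\pi<\frac12$ and $0<D<\frac12$, the expansion (\ref{expansion}) holds with
\begin{align*}
V^{na}(D)=\pi(1-\pi)\log^2\frac{1-\pi_D}{\pi_D}.
\end{align*}
Its remainder lies between $-O(\log n)$ and $O(n^{1/3}\log n)$.
\end{theorem}
\begin{proof}
Write $R=R^{na}(D)$ and $V=V^{na}(D)$, and let $b_a$ be the Bernoulli$(a)$ mass function. The reproduction of \cite{skc} has first step $b_D(x_1\oplus y_1)$ and later steps
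\begin{align}
P^*(y_t|y_{t-1},x_t)=\frac{b_\pi(y_t\oplus y_{t-1})\,b_D(x_t\oplus y_t)}{b_{\pi_D}(x_t\oplus y_{t-1})}.\label{bk}
\end{align}
By induction, $P^*(x_t|y^t)=b_D(x_t\oplus y_t)$ and $Y$ has the same law as $X$. Its information density is therefore
\begin{align*}
\imath^*(x;y)=\log2+\sum_{t=1}^n\log b_D(x_t\oplus y_t)-\sum_{t=2}^n\log b_{\pi_D}(x_t\oplus y_{t-1}),
\end{align*}
and $\sum_xP_X(x)e^{\imath^*(x;y)}=1$ for every $y$.

Take any scheme and put $e_t=X_t\oplus Y_t$. Then
\begin{align*}
X_t\oplus Y_{t-1}=\pi+(1-2\pi)e_{t-1}+(1-2e_{t-1})(U_t-\pi).
\end{align*}
With $g=\log\frac{1-\pi_D}{\pi_D}$ and $\lambda=\log\frac{1-D}D-(1-2\pi)g=-\frac{d}{dD}R^{na}(D)>0$, this gives
\begin{align}
\imath^*(X;Y)=nR-\lambda(d_n-nD)+S_n+O(1),\qquad S_n=g\sum_{t=2}^n(1-2e_{t-1})(U_t-\pi).\label{bid}
\end{align}
By (\ref{mc}), $S_n$ is a martingale with bounded increments, each of conditional variance exactly $V$. For such a martingale, $S_n/\sqrt{(n-1)V}$ is within $O(n^{-1/2}\log n)$ of the standard normal law in Kolmogorov distance \cite[Theorem 2]{bolt}. The constant depends only on $V$ and on the bound for the increments.

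By (\ref{com}), $\imath_\mu\ge\imath^*-\log n$ with probability at least $1-1/n$. Hence $\Pb\{\imath_\mu>x\text{ or }d_n>nD\}\le\epsilon$ implies
\begin{align}
x\ge nR+\sqrt{nV}\,Q^{-1}(\epsilon)-O(\log n).\label{bconv}
\end{align}

For the upper bound let $m=\lceil n^{2/3}\rceil$. Use (\ref{bk}) for $n-m$ steps, and let $J$ be the number of errors made. Then restart it, from its first step, with $D$ replaced by
\begin{align*}
D'=(nD-J-n^{1/3}\log n)/m,
\end{align*}
clipped to a fixed compact neighborhood of $D$ in $(0,\frac12)$.

Given the past, the errors within each block form a stationary two-state Markov chain, with mean $D$ or $D'$ and with transition probabilities bounded away from zero. Its centered sum is a bounded multiple of a martingale with bounded increments, plus $O(1)$. By Azuma's inequality, the following hold with probability $1-O(1/n)$ for large $n$.
\begin{itemize}
\item $J=(n-m)D+O(\sqrt{n\log n})$, so no clipping occurs.
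\item The second block has $mD'+O(\sqrt{m\log n})$ errors, so $d_n\le nD$.
\item By (\ref{bid}), the second block has $\imath^*=mR^{na}(D')+O(\sqrt{m\log n})$.
\end{itemize}
Let $\mu$ be the product of the BSMS laws on the two blocks. Then $\imath_\mu$ is the sum of the two values of $\imath^*$. On the above event, $mR^{na}(D')=mR-\lambda m(D'-D)+O(n^{1/3}\log n)$. Together with (\ref{bid}) for the first block, this gives $\imath_\mu=nR+S_{n-m}+O(n^{1/3}\log n)$. The normal approximation of $S_{n-m}$ and (\ref{dp}) complete the proof.
\end{proof}

\subsection{Example 2: Multidimensional Partially Observed Gaussian Process}

Consider
\begin{align}
Z_{t+1}=AZ_t+w_t,\qquad X_t=CZ_t+v_t\in\mathbb R^p,\label{model}
\end{align}
where $\{w_t\}$ and $\{v_t\}$ are independent zero-mean white Gaussian sequences. The distortion is $\|X-Y\|^2$. We assume the following.
\begin{itemize}
\item[{\bf(G)}] All eigenvalues of $A$ lie in the open unit disc, the process is stationary, and the spectral density of $\{X_t\}$ is nonsingular at every frequency.
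\end{itemize}
The last condition holds if $\Cov(v_t)\succ0$, and also if $C=I$ and $\Cov(w_t)\succ0$.

Under (G), the spectral density has a rational factor that is analytic and invertible on a neighborhood of the closed unit disc \cite{ksh}. A minimal realization of it gives the Wold representation
\begin{align*}
X_t=\sum_{i\ge0}\sC\sA^i\sB\,\bar W_{t-i},
\end{align*}
where $\bar W$ is standard white noise, $\sA$ is stable, $(\sA,\sB)$ is controllable, and $\sC\sB$ is symmetric positive definite. For a fully observed source one can take $\sA=A$, $\sC=I$ and $\sB=\Cov(w_t)^{1/2}$.

Put $\Lambda(P)=\sA P\sA^\top+\sB\sB^\top$ and $D_{max}=\E\|X_1\|^2$. The convex program of \cite{tkpm,stt} takes the form
\begin{align}
\text{minimize }\ f(P)\triangleq\frac12\log\frac{\det\Lambda(P)}{\det P}\quad\text{subject to}\quad0\prec P\preceq\Lambda(P),\quad\tr(\sC P\sC^\top)\le D.\label{sdp}
\end{align}
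The next lemma is essentially known; see \cite{tkpm,mmw,ay}. We prove it because $\sB\sB^\top$ may be singular.

\begin{lemma}[Solution of the stationary program]\label{kkt}
Assume (G) and $0<D<D_{max}$. Then (\ref{sdp}) has a minimizer $P$ such that, with $\Lambda=\Lambda(P)$, the rank $r$ of $\Lambda-P$ satisfies $1\le r\le p$. Moreover $\tr(\sC P\sC^\top)=D$, and there are $\theta\in(0,\infty)$ and $\Theta\succeq0$ with
\begin{align}
P^{-1}-\Theta=\theta^{-1}\sC^\top\sC+\sA^\top(\Lambda^{-1}-\Theta)\sA,\qquad\Theta(\Lambda-P)=0.\label{kkteq}
\end{align}
The minimum is continuous in $D$ and takes every value in $(0,\infty)$.
\end{lemma}

\begin{theorem}[Dispersion of the partially observed Gaussian source]\label{gauss}
Assume (G) and $0<D<D_{max}$. Take $P,\Lambda,\Theta$ from Lemma~\ref{kkt} and put $\Gamma=\Lambda^{-1}-\Theta$. Then (\ref{expansion}) holds with
\begin{align}
R^{na}(D)=\frac12\log\frac{\det\Lambda}{\det P},\qquad V^{na}(D)=\frac12\tr\big[(\Gamma\Lambda)^2\big]-\frac12\tr\big[(\Gamma\sA P\sA^\top)^2\big]>0.\label{Vna}
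\end{align}
\end{theorem}
\begin{proof}
Both statements are proved in Appendix~\ref{appB}.
\end{proof}

In particular, $R_n^{na}(D,\epsilon)/n\to R^{na}(D)$ for every $\epsilon\in(0,1)$, which is a strong converse.

\noi{\bf Special cases.}
\begin{itemize}
\item[{\bf(1)}] \underline{Fully observed source with $P\prec\Lambda$:} Here $\Theta=0$, so $V^{na}(D)=\frac p2-\frac12\tr[(\Lambda^{-1}APA^\top)^2]$.
\item[{\bf(2)}] \underline{Scalar fully observed source:} Let $A=\alpha$, $|\alpha|<1$, and $\Var(w_t)=\sigma^2$. Then $P=D$ and
\begin{align*}
R^{na}(D)=\frac12\log\Big(\alpha^2+\frac{\sigma^2}D\Big),\qquad\theta=\frac{D(\alpha^2D+\sigma^2)}{\sigma^2},\qquad V^{na}(D)=\frac12-\frac12\Big(\frac{\alpha^2D}{\alpha^2D+\sigma^2}\Big)^2.
\end{align*}
At low distortion the dispersion of block codes equals $\frac12$ \cite{tk}. In that range, for $\alpha\ne0$, nonanticipation raises the rate and lowers the dispersion.
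\end{itemize}

\section{JSCC Design with Minimum Excess Distortion}

In this section, we transmit the source (\ref{model}) with zero delay. Fix $D\in(0,D_{max})$. Let $q_1,\ldots,q_r$ be the eigenvalues of $\Lambda^{-1}P$ that are smaller than one, and put $\Sigma_c=\mathrm{diag}(q_1,\ldots,q_r)$. The matched channel and its power budget are
\begin{align}
b_t=a_t+\Sigma_c^{1/2}\nu_t,\qquad\cP=\tr(I-\Sigma_c),\label{channel}
\end{align}
where the $\nu_t$ are independent standard normal vectors, independent of the source. Water-filling at level one shows that the capacity is $-\frac12\sum_i\log q_i=R^{na}(D)$. This is the matching of \cite[Section V]{skc}, with the allocation (\ref{sdp}). The channel dispersion is
\begin{align*}
V_c=\frac12\sum_{i=1}^r(1-q_i^2).
\end{align*}

\begin{definition}[Minimum excess distortion]
In a zero-delay code, $a_t$ is a function of $(X^t,b^{t-1},\omega)$ and $Y_t$ is a function of $(b^t,\omega)$. Here $\omega$ is common randomness, independent of the source and the noise. We require $\sum_{t=1}^n\|a_t\|^2\le n\cP$ almost surely. Let $D^o(n,\epsilon)$ be the infimum of those $d$ for which some such code has $\Pb\{\|X-Y\|^2>nd\}\le\epsilon$.
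\end{definition}

This is \cite[Definition VII.2]{skc} with the maximal power constraint of \cite{kv13} in place of the average one. Under an average constraint the encoder may stay silent with probability close to $\epsilon$ and use more power otherwise, which affects even the first-order term \cite{tft}. We do not treat that case.

\begin{theorem}[Dispersion of zero-delay JSCC]\label{jscc}
Assume (G) and $0<D<D_{max}$. Over the channel (\ref{channel}) with feedback,
\begin{align}
D^o(n,\epsilon)=D+2\theta\sqrt{\frac{V^{na}(D)+V_c}{n}}\;Q^{-1}(\epsilon)+O\big(n^{-2/3}\log^5n\big).\label{Do}
\end{align}
If $p=1$, every memoryless scalar Gaussian channel with positive finite signal-to-noise ratio is, after scaling, of the form (\ref{channel}) for some $D$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The code that attains (\ref{Do}) has a time-invariant linear decoder. Its encoder is linear, apart from one gain correction for the last $\lceil n^{2/3}\rceil$ symbols and a cutoff that enforces the power constraint.

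\noi{\bf Special case.} For the scalar fully observed source and signal-to-noise ratio $s$, we have $D=\sigma^2/(1+s-\alpha^2)$, and (\ref{Do}) becomes
\begin{align*}
D^o(n,\epsilon)=D+\frac{2D^2}{\sigma^2\sqrt n}\sqrt{(1+s)^2-\frac{1+\alpha^4}2}\;Q^{-1}(\epsilon)+O\big(n^{-2/3}\log^5n\big).
\end{align*}
At $\alpha=0$ the first two terms agree with those of the best block codes \cite{kv13}. So for a memoryless Gaussian source on this channel, zero delay costs nothing to second order.

\section{Bounds on the Performance of Causal Codes}

In this section, we record the consequence for source coding. A causal code \cite{ng} has $Y_t=f_t(X^t)$, and its size is the number of values that $Y^n$ can take.

\begin{corollary}[Converse for causal codes]\label{opta}
Let a causal code of size $\mathcal M$ satisfy $\Pb\{d_n>nD\}\le\epsilon$. For any Gaussian source, (\ref{conv}) holds with $x=\log\mathcal M$, provided $\epsilon+c/N<1$. Under the hypotheses of Theorem~\ref{bsms} or Theorem~\ref{gauss},
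\begin{align*}
\log\mathcal M\ge nR^{na}(D)+\sqrt{nV^{na}(D)}\,Q^{-1}(\epsilon)-O(\rho_n).
\end{align*}
\end{corollary}
\begin{proof}
Take $O=Y$ and let $\mu$ be uniform on its values, so that $\imath_\mu=\log\mathcal M$. Apply (\ref{bconv}), or (\ref{conv}) together with (\ref{LV}) below.
\end{proof}

We do not claim that causal source codes attain this bound. In general they do not attain its first-order term.

\section{Conclusion}

For Gaussian sources with square-error distortion, the linear reproduction that solves the nonanticipative RDF also minimizes the random Lagrangian in distribution, up to a remainder that is uniform over all sources. This yields the dispersion of the stable partially observed model with nonsingular spectrum, and the second-order limit of zero-delay transmission over its matched feedback channel. Two questions remain. One is whether the remainder can be made logarithmic. The other is whether (\ref{expansion}) and (\ref{Do}) hold for unstable sources, which Theorem~\ref{main} covers but our gain correction does not.

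\appendices

\section{Proof of Theorem~\ref{main}}\label{appA}

Scaling $X$ and $Y$, we may assume $\theta=1$. Write $L=L_n(1)$, $V=V_n(1)$ and $e=X-Y$. In this appendix $c$ is an absolute constant that may change from line to line, and ``w.h.p.'' means outside an event of probability at most $c/N$. Put
\begin{align*}
\gamma=\log^3N,\qquad\eta(u)=\sqrt{Nu}+u,\qquad\Upsilon=\min(I,F^\top F),\qquad\Upsilon'=\min(I,FF^\top)=FK^\top.
\end{align*}

We use two standard bounds. First, let $g$ be standard normal of dimension at most $N$, and let $u\ge1$. For a fixed matrix $T$ and vector $a$, the Hanson-Wright inequality \cite{rv} and the Gaussian tail bound give
\begin{align}
\Pb\big\{|g^\top Tg-\tr T|>c\|T\|\eta(u)\big\}\le2e^{-2u},\qquad\Pb\big\{|\langle a,g\rangle|>2\|a\|\sqrt u\big\}\le2e^{-2u}.\label{hw}
\end{align}
Second, let $g_i$ be standard normal given the past, and let $x_i$ be predictable. Markov's inequality for the exponential martingale shows that, for each fixed $\lambda>0$, w.h.p.
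\begin{align}
\Big|\sum_i\langle x_i,g_i\rangle\Big|\le\frac\lambda2\sum_i\|x_i\|^2+\frac{\log N}\lambda.\label{em}
\end{align}

\subsection{A Pathwise Decomposition}

The function $j$ is continuously differentiable with $j'(s)=1/\max(1,s)$. Hence the gradient of $\frac12\tr j(F^\top F)$ is $F\Omega=K$. At a maximizer of (\ref{L}), $G$ is therefore the strictly block upper triangular part of $K$. Consequently $K_0$ and $F-K=M-K_0$ are block lower triangular.

A singular value $\sigma$ of $F$ corresponds to the singular value $\min(\sigma,1/\sigma)$ of $K$, so $\|K\|\le1$. Strict block triangular truncation increases the operator norm by a factor of at most $\lceil\log_2n\rceil$. Indeed, split the time indices into two halves, bound the off-diagonal block by the full norm, and use induction on the two diagonal blocks (cf. \cite{kp}). Thus
\begin{align}
\|G\|\le c\log N.\label{Gnorm}
\end{align}

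Let $R=-\frac12\log\det\Omega$. Let $\psi(w,y)$ be the logarithm of the ratio of the $N(K^\top y,\Omega)$ density to the $N(0,I)$ density at $w$. Since $\Omega^{-1}-I=F^\top F-\Upsilon$, expanding the squares gives
\begin{align}
\psi(w,y)=R+\tfrac12w^\top\Upsilon w-\tfrac12\|Fw-y\|^2+\tfrac12y^\top(I-\Upsilon')y.\label{psi}
\end{align}
For a given scheme define
\begin{align*}
\Delta_1=\imath_\mu-\psi(W,Y),\qquad\Delta_2=\tfrac12Y^\top(I-\Upsilon')Y\ge0,\qquad\Delta=\Delta_1+\Delta_2.
\end{align*}
Let $\tilde\Pb$ be the law under which $O\sim\mu$ and, given $O$, $W\sim N(K^\top Y,\Omega)$. By (\ref{com}),
\begin{align}
\E\big[e^{-\Delta_1}h(W,O)\big]\le\tilde\E\,h(W,O),\qquad h\ge0.\label{com2}
\end{align}
In particular $\E e^{-\Delta}\le\E e^{-\Delta_1}\le1$.

Put $H=\Upsilon-G^\top G$, and note that $L=R+\frac12\tr H$. Substituting $FW-Y=e+GW$ in (\ref{psi}) yields
\begin{align}
\ell=L+S+\Delta,\qquad S=\tfrac12(W^\top HW-\tr H)-\langle W,G^\top e\rangle.\label{dec}
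\end{align}
Let $H_{tt}$ be the diagonal blocks of $H$, and $H_<$ its strictly block lower triangular part. Then
\begin{align}
S=\sum_{t=1}^n\Big\{\langle\xi_t,W_t\rangle+\tfrac12\big(W_t^\top H_{tt}W_t-\tr H_{tt}\big)\Big\},\qquad\xi=H_<W-G^\top e.\label{mart}
\end{align}
The vector $\xi_t$ is a function of $(W^{t-1},Y^{t-1})$. By (\ref{mc}), $W_t$ is independent of that pair.

\subsection{Proof of Part (1)}

Since $\E\imath_\mu\ge0$, the condition $\E\ell<\infty$ implies $\E\|e\|^2<\infty$. Then $\E S=0$, and $\E\ell-L=\E\Delta\ge0$ by Jensen's inequality.

For equality, take independent $\hat W\sim N(0,I-\Omega)$ and $\tilde Z\sim N(0,I)$, and set $W=\hat W+\Omega^{1/2}\tilde Z$ and $Y=F\hat W$. Given $W$, the vector $Y$ has mean $(F-K)W$ and covariance $F\Omega(I-\Omega)F^\top=I-\Omega'$. This is (\ref{Ystar}), which is nonanticipative because $F-K$ is block lower triangular.

The vector $\hat W$ lies in the span of the right singular vectors with $\sigma>1$. Hence $K^\top Y=\hat W$ and $\Upsilon'Y=Y$. So $W$ given $Y$ is $N(K^\top Y,\Omega)$. With $\mu=P_Y$ we obtain $\tilde\Pb=\Pb$, $\Delta=0$ and $I(X;Y)=R$.

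Under this reproduction, $e=K_0W+\Xi$. Since $\Upsilon-K^\top K=I-\Omega$, (\ref{dec}) becomes
\begin{align*}
S=\tfrac12W^\top(I-\Omega+K_0^\top K_0)W-\langle GW,\Xi\rangle-\tfrac12\tr H.
\end{align*}
The two random terms are uncorrelated, and their variances add up to (\ref{V}).

Now let $K$ be any $N\times N$ matrix with $K^\top K=\Omega$ and $KK^\top=\Omega'$, split into its triangular parts as $K=K_0+G$. Put $T=G^\top G$ and $E_0=G^\top K_0$, so that $E_0$ is strictly block lower triangular. The two terms of (\ref{V}) equal
\begin{align*}
\tfrac12\|I-T-E_0-E_0^\top\|_F^2&=\tfrac N2-\tr T+\tfrac12\|T\|_F^2+\|E_0\|_F^2+2\tr(TE_0),\\
\tr T-\|T+E_0\|_F^2&=\tr T-\|T\|_F^2-\|E_0\|_F^2-2\tr(TE_0).
\end{align*}
Their sum is $\frac12(N-\|T\|_F^2)$. This proves the formula for square $F$ with $F^\top F\succeq I$.

In general, pad each block column of $F$ with zeros to width $p$, which does not change $V$. With $\Omega,\Omega'$ held fixed, (\ref{V}) is a convex function of $K$. Indeed, $K_0$ and $G$ are linear in $K$, and the first term is half the fourth power of the Schatten 4-norm of $(I-\Omega)^{1/2}$ stacked on $K_0$. In the singular value decomposition of $K$, replace the values that correspond to $\sigma\le1$ by arbitrary signs $\pm1$. The resulting matrices satisfy $K^\top K=\Omega$ and $KK^\top=\Omega'$, and their convex hull contains $K$. Hence $V\le N/2$.

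\subsection{Control of the Quadratic Variation}

Put $\delta=\Delta^++\log N$ and $u_i=2^i\log N$ for $i\ge0$. The bounds below are trivial where $\delta=\infty$.

\begin{lemma}\label{transfer}
For $u\ge\log N$, let $\mathcal E_u$ be events determined by $(W,O)$ with $\tilde\Pb(\mathcal E_u^c)\le ce^{-2u}$. Then w.h.p. under $\Pb$, either $\delta=\infty$ or $\mathcal E_u$ occurs for some $u\in[\delta,2\delta)$.
\end{lemma}
\begin{proof}
By (\ref{com2}), $\Pb(\mathcal E_{u_i}^c\cap\{\Delta_1\le u_i\})\le ce^{-u_i}$. These bounds sum to at most $c/N$. Choose $i$ with $u_i\in[\delta,2\delta)$ and note that $\Delta_1\le\delta$.
\end{proof}

\begin{lemma}\label{qv}
Let $v=V-\frac12\sum_t\|H_{tt}\|_F^2$. Then $0\le v\le N/2$, and for every scheme, w.h.p.,
\begin{align*}
\big|\|\xi\|^2-v\big|\le c\gamma^2\eta(\delta).
\end{align*}
\end{lemma}
\begin{proof}
Let $\tilde Z=\Omega^{-1/2}(W-K^\top Y)$. Under $\tilde\Pb$ it is standard normal and independent of $O$. Since $FW-Y=F\Omega^{1/2}\tilde Z-(I-\Upsilon')Y$, we have
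\begin{align*}
\xi=\xi'+G^\top(I-\Upsilon')Y,\qquad\xi'=\Phi W-\Psi\tilde Z,
\end{align*}
where $\Phi=H_<+G^\top G$ and $\Psi=G^\top F\Omega^{1/2}$. By (\ref{Gnorm}), the truncation bound and $\|F\Omega^{1/2}\|\le1$, the norms of $H$, $\Phi$ and $\Psi$ are at most $c\gamma$. With $T=\Psi^\top\Psi-2\Omega^{1/2}\Phi^\top\Psi$,
\begin{align}
\|\xi'\|^2=\|\Phi W\|^2+\tilde Z^\top T\tilde Z-2\langle\Psi^\top\Phi K^\top Y,\tilde Z\rangle.\label{xi}
\end{align}
Under (\ref{Ystar}) we have $\xi=\xi'$ and $\tilde\Pb=\Pb$, and (\ref{mart}) gives $v=\E\|\xi\|^2\ge0$. Taking expectations in (\ref{xi}) for that reproduction shows that
\begin{align*}
v=\|\Phi\|_F^2+\tr T.
\end{align*}

Return to an arbitrary scheme. Under $\Pb$ the vector $W$ is standard normal. So w.h.p.
\begin{align*}
\|W\|^2\le cN,\qquad\big|\|\Phi W\|^2-\|\Phi\|_F^2\big|\le c\gamma^2\eta(\log N).
\end{align*}
Apply (\ref{hw}) under $\tilde\Pb$, conditionally on $O$, and then Lemma~\ref{transfer}. This shows that w.h.p.
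\begin{align*}
\|\tilde Z\|^2\le c(N+\delta),\qquad|\tilde Z^\top T\tilde Z-\tr T|\le c\gamma^2\eta(\delta),\qquad|\langle\Psi^\top\Phi K^\top Y,\tilde Z\rangle|\le c\gamma^2\sqrt\delta\,\|K^\top Y\|.
\end{align*}
On these events $\|K^\top Y\|\le\|W\|+\|\tilde Z\|\le c\sqrt{N+\delta}$. Hence $|\|\xi'\|^2-v|\le c\gamma^2\eta(\delta)$ and $\|\xi'\|\le c\gamma\sqrt{N+\delta}$.

Finally, w.h.p. $\Delta_1\ge-\log N$. Then $\|(I-\Upsilon')Y\|^2\le2\Delta_2\le2\delta$, so $\|\xi-\xi'\|\le c\gamma\sqrt\delta$. It follows that $|\|\xi\|^2-\|\xi'\|^2|\le c\gamma^2\eta(\delta)$.
\end{proof}

\subsection{Coupling with a Normal Variable}

\begin{lemma}\label{embed}
Let $g_1,g_2,\ldots$ be finitely many standard normal vectors of total dimension at most $2N$. Suppose that they are adapted to a filtration $(\mathcal H_k)$, with $g_k$ independent of $\mathcal H_{k-1}$. Let $x_k$ be $\mathcal H_{k-1}$-measurable, and let $H_k$ be fixed symmetric matrices with $\|H_k\|\le c\gamma$. Let $v\in[0,N]$, and let $\delta\ge\log N$ be any random variable such that w.h.p. $|\sum_k\|x_k\|^2-v|\le c\gamma^2\eta(\delta)$. Put
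\begin{align*}
\bar S=\sum_k\Big\{\langle x_k,g_k\rangle+\tfrac12(g_k^\top H_kg_k-\tr H_k)\Big\},\qquad\bar V=v+\tfrac12\sum_k\|H_k\|_F^2.
\end{align*}
Then, on an enlarged space, there is a standard normal $\zeta$ such that w.h.p. $|\bar S-\sqrt{\bar V}\zeta|\le\delta/2+c\rho_N$.
\end{lemma}
\begin{proof}
Add independent Brownian bridges to obtain standard Brownian motions $\beta_k$ on $[0,1]$ with $\beta_k(1)=g_k$. Each $\beta_k$ is independent of $\mathcal H_{k-1}$ and of the earlier motions. By It\^o's formula, the $k$th term of $\bar S$ is $\int_0^1\langle x_k+H_k\beta_k(s),d\beta_k(s)\rangle$.

Run these integrals one after another, revealing $\mathcal H_{k-1}$ at the start of the $k$th. The result is a continuous local martingale. By the Dambis-Dubins-Schwarz theorem \cite[Chapter V]{ry}, an enlarged space carries a standard Brownian motion $\mathcal B$ with
\begin{align*}
\bar S=\mathcal B(\tau),\qquad\tau=\sum_k\int_0^1\|x_k+H_k\beta_k(s)\|^2ds.
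\end{align*}
With $\bar\beta_k=\int_0^1\beta_k(s)\,ds\sim N(0,I/3)$,
\begin{align*}
\tau-\bar V=\Big(\sum_k\|x_k\|^2-v\Big)+2\sum_k\langle H_kx_k,\bar\beta_k\rangle+\sum_k\Big(\int_0^1\|H_k\beta_k(s)\|^2ds-\tfrac12\|H_k\|_F^2\Big).
\end{align*}
Bound the second term by (\ref{em}) with $\lambda=\gamma^{-2}\sqrt{(\log N)/N}$, using $\sum_k\|x_k\|^2\le N+c\gamma^2\eta(\delta)$. After diagonalizing the $H_k$, the third term is a sum of at most $2N$ independent centered subexponential variables of scale $c\gamma^2$, so Bernstein's inequality applies. We conclude that w.h.p.
\begin{align}
|\tau-\bar V|\le c\gamma^2\eta(\delta).\label{tau}
\end{align}

Let $h_i=c\gamma^2\eta(u_i)$, with the constant of (\ref{tau}), and let $y_i^2=2h_i\log(Nu_i)$. By the reflection principle,
\begin{align*}
\Pb\Big\{\sup_{s\ge0,\ |s-\bar V|\le h_i}|\mathcal B(s)-\mathcal B(\bar V)|>y_i\Big\}\le\frac4{Nu_i}.
\end{align*}
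These probabilities sum to at most $c/N$. If $u_i\le N$, Young's inequality gives
\begin{align*}
y_i\le c(Nu_i)^{1/4}\log^{7/2}N\le u_i/4+cN^{1/3}\log^{14/3}N.
\end{align*}
If $u_i>N$, then $y_i\le cu_i^{1/2}\log^{7/2}u_i\le u_i/4+c$. Choose $i$ with $u_i\in[\delta,2\delta)$, and set $\zeta=\mathcal B(\bar V)/\sqrt{\bar V}$. When $\bar V=0$, any standard normal $\zeta$ will do.
\end{proof}

By Lemma~\ref{qv}, Lemma~\ref{embed} applies to (\ref{mart}) with $\bar V=V$. Taking $\mathcal R=S-\sqrt V\zeta$ in (\ref{dec}) proves part (2). Part (3) follows because w.h.p. $\Delta-\frac12\Delta^+\ge\min(\Delta,0)\ge-\log N$.\qed

\section{Proof of Lemma~\ref{kkt} and Theorem~\ref{gauss}}\label{appB}

\subsection{The Stationary Program and its Linear Realization}

Let $\Sigma_\infty$ be the unique solution of $\Sigma=\Lambda(\Sigma)$. By controllability, $\Sigma_\infty\succ0$, and $\Lambda(P)\succ0$ whenever $P\succ0$.

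For $T\succ0$,
\begin{align*}
\log\det(\sA P\sA^\top+T)-\log\det P=\log\det T+\log\det(P^{-1}+\sA^\top T^{-1}\sA).
\end{align*}
This is convex and nonincreasing in $P\succ0$, because $(P^{-1}+\sA^\top T^{-1}\sA)^{-1}$ is matrix concave and nondecreasing. Letting $T\to\sB\sB^\top$ shows that $f$ has the same two properties.

A feasible $P$ satisfies $P\preceq\Sigma_\infty$ and $\Lambda(P)\preceq e^{2f(P)}P$. A limit of feasible points with bounded $f$ therefore satisfies $\Lambda(P)\preceq c'P$ for some $c'$. Its range is then invariant under $\sA$ and contains the range of $\sB$, so the limit is positive definite. Hence the feasible sublevel sets of $f$ are compact.

Consider the steady-state Kalman filter that observes the whole state in white noise of small variance $\sigma_0^2$. Its filtering covariance $P$ has the same range as $\Lambda(P)$, so $P\succ0$ by the same argument. Then $P=(\Lambda(P)^{-1}+\sigma_0^{-2}I)^{-1}$ is strictly feasible.

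It follows that a minimizer and Lagrange multipliers exist. Write the multipliers as $1/(2\theta)$ and $\Theta/2$. The first is nonzero, because without the distortion constraint the only minimizer is $\Sigma_\infty$, which has distortion $D_{max}$. Stationarity and complementary slackness give (\ref{kkteq}) and $\tr(\sC P\sC^\top)=D$. With $R=f(P)$ and $L=R+D/(2\theta)$, convexity gives
\begin{align}
f(P')+\frac{\tr(\sC P'\sC^\top)}{2\theta}+\frac12\tr\Theta\big(P'-\Lambda(P')\big)\ge L\qquad\text{for all }P'\succ0.\label{lag}
\end{align}
The minimum is a finite convex function of $D>0$ that vanishes at $D_{max}$. It tends to infinity as $D\to0$, by the compactness just proved. So it is continuous and takes every positive value.

Let the rows of $U$ be orthonormal eigenvectors of $\Lambda^{-1/2}P\Lambda^{-1/2}$ for its eigenvalues $q_1,\ldots,q_r<1$. With $\Sigma_c=\mathrm{diag}(q_i)$ and $\sE=(I-\Sigma_c)^{1/2}U\Lambda^{-1/2}$, we have
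\begin{align*}
\sE\Lambda\sE^\top=I-\Sigma_c,\qquad P=\Lambda-\Lambda\sE^\top\sE\Lambda,\qquad R=-\tfrac12\log\det\Sigma_c.
\end{align*}
For a state $s_t=\sA s_{t-1}+\sB W_t$ driven by standard white noise, define the \emph{nominal code}
\begin{align}
k_t=s_t-\sA\hat s_{t-1},\qquad a^0_t=\sE k_t,\qquad b^0_t=a^0_t+\Sigma_c^{1/2}\nu_t,\qquad\hat s_t=\sA\hat s_{t-1}+\Lambda\sE^\top b^0_t,\qquad Y^0_t=\sC\hat s_t.\label{nominal}
\end{align}
Put $\tilde s_t=s_t-\hat s_t$. If $k_t$ has covariance $\Lambda$, then $b^0_t$, $\tilde s_t$ and $k_{t+1}$ have covariances $I$, $P$ and $\Lambda$. Thus, with $\sA_c=\sA(I-\Lambda\sE^\top\sE)$,
\begin{align*}
\Lambda=\sA_c\Lambda\sA_c^\top+\sA\Lambda\sE^\top\Sigma_c\sE\Lambda\sA^\top+\sB\sB^\top.
\end{align*}
A left eigenvector of $\sA_c$ with eigenvalue of modulus at least one would annihilate $\sA\Lambda\sE^\top$. It would then be a left eigenvector of $\sA$ with the same eigenvalue, which is impossible. So $\sA_c$ is stable, and the covariances converge geometrically from any initial condition.

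It remains to bound the rank. Run (\ref{nominal}) in steady state on the two-sided time axis, where it is the Kalman filter, and let $P'=\Cov(s_t|Y^0_u,u\le t)$. Then $P\preceq P'\preceq\Lambda(P')$ and $\sC P'\sC^\top=\sC P\sC^\top$. Since $f$ is nonincreasing, $P'$ is also a minimizer. The matrix $\Lambda(P')-P'$ has rank at most $p$, because it is the reduction in covariance due to one observation in $\mathbb R^p$. We replace $P$ by $P'$ and rebuild (\ref{nominal}) from it. Finally $r\ge1$ because $P\ne\Sigma_\infty$. This proves Lemma~\ref{kkt}.

\subsection{Mean and Variance under the Nominal Code}

From now on $W_t$ is the innovation of $X_t$ given $X_1,\ldots,X_{t-1}$, normalized by the positive definite square root of its covariance. Also $s_0=\hat s_0=0$.

The inverse spectral factor has geometrically decaying coefficients. So the predictors of $X_t$ from the finite past and from the infinite past differ by a geometrically small amount in $L^2$, and so do $W_t$ and $\bar W_t$. Hence
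\begin{align}
X_t=\sC s_t+\chi_t,\label{chi}
\end{align}
where $\chi_t$ is linear in $W^t$ and decays geometrically in $L^2$. By stability, the stacked vectors $a^0$, $b^0$ and $e^0=X-Y^0$ are linear images of $(W,\nu)$ under matrices of operator norm $O(1)$.

Regard the nominal code as a scheme with $O=b^0$ and $\mu=N(0,I)$. Its information density is
\begin{align}
\imath^0=nR+\tfrac12\|b^0\|^2-\tfrac12\|\nu\|^2.\label{i0}
\end{align}
Factoring the steady-state density of $(k_t,b^0_t)$ in both orders gives the algebraic identity
\begin{align*}
\|b^0_t\|^2-\|\nu_t\|^2=k_t^\top\Lambda^{-1}k_t-\tilde s_t^\top P^{-1}\tilde s_t.
\end{align*}
By (\ref{kkteq}), $\Theta\Lambda\sE^\top=0$, and so $k_t^\top\Theta k_t=\tilde s_t^\top\Theta\tilde s_t$. Using (\ref{kkteq}) again,
\begin{align}
\|b^0_t\|^2-\|\nu_t\|^2+\theta^{-1}\|\sC\tilde s_t\|^2=k_t^\top\Gamma k_t-\tilde s_t^\top\sA^\top\Gamma\sA\tilde s_t.\label{step}
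\end{align}
Steady-state expectations in (\ref{step}) give $\tr(\sB^\top\Gamma\sB)=D/\theta$.

Sum (\ref{step}) over $t$, and use $k_t=\sA\tilde s_{t-1}+\sB W_t$ and (\ref{chi}). The Lagrangian of the nominal code is
\begin{align}
\ell^0=nR+\sum_{t=1}^n\Big\{\tfrac12W_t^\top\sB^\top\Gamma\sB W_t+W_t^\top\sB^\top\Gamma\sA\tilde s_{t-1}\Big\}+(\text{a term bounded in }L^2).\label{l0}
\end{align}
Therefore $\E\ell^0=nL+O(1)$ and $\sqrt{\Var\ell^0}=\sqrt{nV}+O(1)$, where
\begin{align*}
V=\tfrac12\|\sB^\top\Gamma\sB\|_F^2+\tr(\sB^\top\Gamma\sA P\sA^\top\Gamma\sB)\ge\frac{D^2}{2p\theta^2}>0.
\end{align*}
Since $\Lambda=\sA P\sA^\top+\sB\sB^\top$, this $V$ is the quantity $V^{na}(D)$ of (\ref{Vna}).

The variable $\ell^0-nR$ is a quadratic form of norm $O(1)$ in $O(n)$ standard normal variables. It is thus a sum of independent chi-square variables with bounded weights, and the Berry-Esseen theorem gives
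\begin{align}
\sup_z\Big|\Pb\big\{\ell^0>nL+z\sqrt{nV}\big\}-Q(z)\Big|=O(n^{-1/2}).\label{be}
\end{align}

\subsection{Converse}

We claim that
\begin{align}
L_n(\theta)=nL+O(1),\qquad\sqrt{V_n(\theta)}=\sqrt{nV}+O(\rho_n).\label{LV}
\end{align}
The bound $L_n(\theta)\le\E\ell^0=nL+O(1)$ is immediate.

For the opposite bound take the reproduction (\ref{Ystar}) and put $P_t=\Cov(s_t|Y^t)\preceq\Sigma_\infty$. Let $n_0$ be the order of $\sA$. For $t\ge n_0$ we have $P_t\succ0$, because $\Cov(s_t)\succ0$ and $\Cov(W|Y)=\Omega\succ0$. Also $P_t\preceq\Cov(s_t|Y^{t-1})=\Lambda(P_{t-1})$. By the chain rule,
\begin{align*}
I(X;Y)&\ge I(s_{n_0};Y^{n_0})+\sum_{t>n_0}I(s_t;Y_t|Y^{t-1})\\
&=\sum_{t=n_0}^nf(P_t)+\frac12\log\frac{\det\Cov(s_{n_0})}{\det\Lambda(P_n)}\ge\sum_{t=n_0}^nf(P_t)-O(1).
\end{align*}
By (\ref{chi}) and the triangle inequality in $L^2$, $\E\|X-Y\|^2\ge\sum_t\tr(\sC P_t\sC^\top)-O(1)$. Telescoping gives $\sum_{t=n_0}^n\tr\Theta(P_t-\Lambda(P_t))\le\tr\Theta P_{n_0}=O(1)$. Summing (\ref{lag}) at $P'=P_t$ now yields $L_n(\theta)\ge nL-O(1)$.

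In particular $R^{na}_n(D)\ge nR-O(1)$. Nominal codes designed for $D'\uparrow D$ give the matching upper limit, so $R^{na}(D)=R$.

Next apply Theorem~\ref{main}(2) to the nominal code. There $\E\Delta=O(1)$ and $\E e^{-\Delta}\le1$, so $\E|\Delta|=O(1)$. Outside an event of probability $O(n^{-1/3})$ we therefore have
\begin{align*}
\ell^0=nL+\sqrt{V_n(\theta)}\,\zeta+O(\rho_n).
\end{align*}
Since $V_n(\theta)\le N/2$, the quantile of $\ell^0$ at level $1-Q(1)$ equals $nL+\sqrt{V_n(\theta)}+O(\rho_n)$. By (\ref{be}) it also equals $nL+\sqrt{nV}+O(1)$. This proves (\ref{LV}). Substituting it in (\ref{conv}) gives the lower bound in (\ref{expansion}).

\subsection{A Gain Correction}

The nominal code has the right Lagrangian, but its information density and its distortion fluctuate separately. We now trade one for the other near the end of the block.

Let $m=\lceil n^{2/3}\rceil$. Let $a'$ equal $a^0$ at the last $m$ times and vanish before. Transmit $a=a^0+\kappa a'$, where $\kappa$ is a function of $(W^{n-m},\nu^{n-m})$, and leave the decoder unchanged. The encoder can continue to compute $a^0$, because the past channel outputs reveal the past noise.

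The output is $b=b^0+\kappa a'$. The error is $e=e^0-\kappa y'$, where $y'$ is the response of the decoder to $a'$. Since $\sA$ is stable, the map $a'\mapsto y'$ has norm $O(1)$. With $O=b$ and $\mu=N(0,I)$, the information density is again given by (\ref{i0}), with $b$ in place of $b^0$. Put
\begin{align*}
\alpha_1=\|a'\|^2,\qquad\alpha_2=\langle b^0,a'\rangle,\qquad\alpha_3=\langle e^0,y'\rangle/\theta,\qquad\alpha_4=\|y'\|^2/\theta.
\end{align*}
Then
\begin{align*}
\|a\|^2=\|a^0\|^2+(2\kappa+\kappa^2)\alpha_1,\qquad\imath_\mu=\imath^0+\kappa\alpha_2+\frac{\kappa^2}2\alpha_1,\qquad\frac{\|e\|^2}{2\theta}=\frac{\|e^0\|^2}{2\theta}-\kappa\alpha_3+\frac{\kappa^2}2\alpha_4.
\end{align*}

With $\cP=\tr(I-\Sigma_c)>0$, we have $\E\alpha_1=\E\alpha_2=m\cP+O(1)$ and $\E\alpha_4=O(m)$. For each constant $\kappa$, Theorem~\ref{main}(1) and (\ref{LV}) give $\E\ell\ge\E\ell^0-O(1)$. Taking $\kappa=\pm m^{-1/2}$ shows that $\E\alpha_3=m\cP+O(\sqrt m)$.

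Each $\alpha_i$ is a Gaussian quadratic form of rank $O(m)$ and norm $O(1)$. So, with probability $1-O(1/n)$, each lies within $O(\sqrt{m\log n})$ of its mean. Write $x=\kappa m\cP$. On that event, uniformly over $|x|=O(\sqrt{n\log n})$, the following hold up to errors $O(n^{1/3}\log n)$:
\begin{align}
\frac{\|a\|^2}2=\frac{\|a^0\|^2}2+x,\qquad\imath_\mu=\imath^0+x,\qquad\frac{\|e\|^2}{2\theta}=\frac{\|e^0\|^2}{2\theta}-x.\label{trade}
\end{align}

At time $n-m$ the encoder knows
\begin{align*}
\hat a=\sum_{t\le n-m}\|a^0_t\|^2+m\cP,\qquad\hat e=\sum_{t\le n-m}\|e^0_t\|^2+mD.
\end{align*}
By the same concentration bound, with probability $1-O(1/n)$,
\begin{align}
\big|\hat a-\|a^0\|^2\big|+\big|\hat e-\|e^0\|^2\big|=O(\sqrt{m\log n}),\qquad|\hat a-n\cP|+|\hat e-nD|=O(\sqrt{n\log n}).\label{est}
\end{align}

\subsection{Achievability}

Choose $x=(\hat e-nD)/(2\theta)+\rho_n$. By (\ref{trade}) and (\ref{est}), for large $n$ and with probability $1-O(1/n)$,
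\begin{align*}
\|e\|^2\le nD,\qquad\imath_\mu\le\ell^0-\frac{nD}{2\theta}+2\rho_n.
\end{align*}
The induced reproduction distribution obeys (\ref{mc}). Now (\ref{dp}) and (\ref{be}) give the upper bound in (\ref{expansion}).\qed

\section{Proof of Theorem~\ref{jscc}}\label{appC}

We keep the notation of Appendix~\ref{appB}. Regard a zero-delay code as a scheme with $O=(b,\omega)$ and $\mu=N(0,I)\times P_\omega$. Then $\imath_\mu=nR+\frac12\|b\|^2-\frac12\|\nu\|^2$. Expanding $\|b\|^2$ gives
\begin{align}
\mathcal C\triangleq\frac{\|a\|^2-n\cP}2+\frac{\|e\|^2}{2\theta}=\ell-nR+S_c,\label{cost}
\end{align}
where
\begin{align*}
S_c=\sum_{t=1}^n\Big\{\tfrac12\big(\nu_t^\top(I-\Sigma_c)\nu_t-\cP\big)-\langle\Sigma_c^{1/2}a_t,\nu_t\rangle\Big\}.
\end{align*}
Note that $V_c=\tr\Sigma_c(I-\Sigma_c)+\frac12\|I-\Sigma_c\|_F^2$.

\noi{\it Converse.} Take $S$, $\Delta$, $\delta$ and $\tilde\Pb$ from Appendix~\ref{appA}, and put $\mathcal A=\sum_t\|\Sigma_c^{1/2}a_t\|^2$. We have
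\begin{align*}
\sum_tb_t^\top\Sigma_cb_t=\mathcal A+2\sum_t\langle\Sigma_c^{3/2}a_t,\nu_t\rangle+\sum_t\nu_t^\top\Sigma_c^2\nu_t.
\end{align*}
Under $\tilde\Pb$ the vector $b$ is standard normal, of dimension $nr\le N$. By (\ref{hw}) and Lemma~\ref{transfer}, the left side is w.h.p. within $c\eta(\delta)$ of $n\tr\Sigma_c$. The last sum is w.h.p. within $c\eta(\log N)$ of $n\tr\Sigma_c^2$. Apply (\ref{em}) to the cross term with $\lambda=\frac12\sqrt{(\log N)/N}$. We obtain, w.h.p.,
\begin{align*}
\big|\mathcal A-n\tr\Sigma_c(I-\Sigma_c)\big|\le\lambda\mathcal A+c\eta(\delta).
\end{align*}
Since $\lambda\le\frac12$, this implies $\mathcal A\le c(N+\eta(\delta))$. Hence the right side is at most $c\eta(\delta)$.

Combine this bound with Lemma~\ref{qv}. Then Lemma~\ref{embed} applies to $S+S_c$, with the Gaussian vectors in the order $W_1,\nu_1,W_2,\nu_2,\ldots$, with $\mathcal H_0=\sigma(\omega)$, and with $\bar V=V_n(\theta)+nV_c$. As in the proof of (\ref{dom}), and using (\ref{LV}), w.h.p.
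\begin{align*}
\mathcal C\ge\frac{nD}{2\theta}+\sqrt{V_n(\theta)+nV_c}\;\zeta-O(\rho_n).
\end{align*}
The power constraint gives $\|e\|^2\ge2\theta\,\mathcal C$. By (\ref{LV}), $\sqrt{V_n(\theta)+nV_c}=\sqrt{n(V+V_c)}+O(\rho_n)$. The lower bound in (\ref{Do}) follows.

\noi{\it Achievability.} Let $\mathcal C^0$ be the value of (\ref{cost}) for the nominal code. Its martingale $S_c$ has variance $nV_c+O(1)$ and is orthogonal to the centered sum in (\ref{l0}). So $\mathcal C^0$ has mean $nD/(2\theta)+O(1)$ and standard deviation $\sqrt{n(V+V_c)}+O(1)$. Up to an additive constant it is a Gaussian quadratic form of norm $O(1)$, so the Berry-Esseen bound holds for it as in (\ref{be}).

Use the gain correction with $x=(n\cP-\hat a)/2-\rho_n$. By (\ref{trade}) and (\ref{est}), for large $n$ and with probability $1-O(1/n)$,
\begin{align*}
\|a\|^2\le n\cP,\qquad\frac{\|e\|^2}{2\theta}\le\mathcal C^0+2\rho_n.
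\end{align*}
Let the encoder send zero from the first time at which its next symbol would exceed the energy $n\cP$. This enforces the power constraint and changes nothing on the above event. The upper bound in (\ref{Do}) follows.

Finally, if $p=1$ then $r=1$, and the signal-to-noise ratio of (\ref{channel}) is $e^{2R^{na}(D)}-1$. By Lemma~\ref{kkt} it takes every positive value.\qed

\end{document}
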